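# A short proof that the DFJ formulation is easy to solve for a constant number of subtour constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vercesi and Buchanan reduce the Dantzig-Fulkerson-Johnson (DFJ) model with subtour elimination constraints for vertex sets $S_1,\dots,S_k$ to $|S_1|\cdots|S_k|$ minimum-weight 2-factor problems, each with at most $3k$ extra vertices and $4k$ extra edges. The model is therefore solvable in polynomial time for constant $k$. We give a short proof of this result with the same bounds. Orienting the cycles of a solution lets us treat all $k$ constraints at once, with at most one inequality per vertex. We enforce these inequalities with their paw gadget, which we verify by solving three degree equations. The proof needs no recursion, edge deletion, or case analysis, and the sets may overlap arbitrarily.

**Key words:** Traveling Salesman Problem, Subtour Elimination, 2-Factors

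## 1. Introduction

Dantzig, Fulkerson, and Johnson (1954) model the Traveling Salesman Problem (TSP) with degree equations and exponentially many subtour elimination constraints (SECs). In practice the SECs are added only as needed, so it is natural to study the model with a short list of them.

We begin with notation. Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, $m$ edges, and rational edge costs $c_e$ of any sign. We write $\delta(v)$ for the edges at a vertex $v$, $E(S)$ for the edges inside a vertex set $S$, and $\delta(S)$ for the edges leaving $S$. These symbols always refer to $G$. For $A\subseteq E$, let $x(A)=\sum_{e\in A}x_e$. Given a family $\mathcal S=\{S_1,\dots,S_k\}$ of nonempty vertex sets, the model is

$$
\begin{aligned}
\mathrm{DFJ}(G,\mathcal S):=\min\quad & \sum_{e\in E}c_ex_e && &&\text{(1a)}\\
\text{s.t.}\quad & x(\delta(v))=2 && \forall v\in V &&\text{(1b)}\\
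& x(E(S_i))\le |S_i|-1 && i=1,\dots,k &&\text{(1c)}\\
& x\in\{0,1\}^E, && &&\text{(1d)}
\end{aligned}
$$

with value $\infty$ if it is infeasible. Constraints (1c) are the SECs. A vector satisfying (1b) and (1d) is a *2-factor*; its edges form disjoint cycles that cover $V$.

The main theorem of Vercesi and Buchanan (2024, Theorem 3) solves model (1) through $|S_1|\cdots|S_k|$ minimum-weight 2-factor problems with at most $n+3k$ vertices and $m+4k$ edges each. Their algorithm takes one set at a time. It orders the vertices of the set, partitions the solutions by the first vertex with an edge leaving the set, enforces each branch by edge deletions and a *paw* gadget, and recurses on the modified graph. When the sets overlap, later steps act on gadgets from earlier steps. This suggests the following question.

**Question 1.** *Can all $k$ SECs be handled in a single step, with the same number and size of subproblems?*

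They can. Orient the cycles of a feasible solution. Every set $S_i$ then has a vertex whose outgoing edge leaves $S_i$, and we guess these $k$ vertices. If one vertex is guessed for several sets, then *the same edge leaves all of them*, so one inequality at that vertex enforces all of their SECs. Thus each vertex needs at most one gadget, and every subproblem is built directly from $G$.

The gadget is that of Vercesi and Buchanan. Our contribution is the one-step disjunction (Lemma 1), which removes the vertex ordering, the edge deletions, and the recursion. We also replace the case analysis of the gadget, and the conversion of cycles in both directions, by one calculation (Lemma 2). As a by-product, we avoid a point that their recursion leaves open for overlapping sets (Appendix A).

**Outline.** Section 2 reviews earlier work. Section 3 contains the entire proof, and Section 4 concludes. The appendices, on which the proof does not depend, discuss the recursion and sets of size three.

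## 2. Background and Literature Review

We recall the one result that we use and the work closest to ours.

### 2.1. 2-Factors

Minimum-weight 2-factors can be computed in polynomial time by the matching methods of Edmonds (1965). More precisely, in a graph with $n$ vertices and $m$ edges, one can find a minimum-weight 2-factor, or determine that none exists, in time $O(n(m+n\log n))$ (Gabow 2018). We use this only for the running time in Corollary 1.

Forbidding all cycles of length three and four makes the problem NP-hard (Vornberger 1980). Vercesi and Buchanan (2024) deduce that model (1) is NP-hard with $k\le n^\varepsilon$, for every fixed $\varepsilon>0$. Some structured families of SECs remain tractable, including those for the 3-edge cuts of a bridgeless cubic graph (Boyd et al. 2013) and for edge-disjoint triangles (Kobayashi 2022). A recent preprint of Mömke (2026) gives a polynomial-time algorithm for the case where all triangles are forbidden.

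### 2.2. TSP

For the directed TSP, it is classical to branch on a vertex whose outgoing arc leaves a subtour (Bellmore and Malone 1971). Garfinkel (1973) refines this rule so that the branches are disjoint, and Vercesi and Buchanan develop an undirected analogue of the refinement. We return to the unrefined rule and apply it to an orientation of the unknown solution. Our branches may share solutions, which is harmless when taking a minimum.

If polynomiality for constant $k$ is the only goal, a routine enumeration suffices: choose one edge from each cut $\delta(S_i)$ and force the chosen edges into the 2-factor. On a complete graph, however, this gives $\prod_i|S_i|(n-|S_i|)$ choices. It does not give the theorem of Vercesi and Buchanan, whose count depends only on the sizes of the sets.

## 3. Solving DFJ for Few SECs

We first replace the SECs by inequalities at single vertices, and then build these inequalities into the graph.

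### 3.1. Disjunction

Consider a tuple $t=(t_1,\dots,t_k)\in S_1\times\cdots\times S_k$. Its entries may repeat; let $T$ be the set of distinct entries. For $v\in T$, collect the edges at $v$ that lie inside some set for which $v$ was chosen:

$$A_v:=\delta(v)\cap\bigcup_{i\,:\,t_i=v}E(S_i).$$

The branch for $t$ imposes

$$x(A_v)\le 1\qquad\forall v\in T.\tag{2}$$

**LEMMA 1.** *A 2-factor $x$ of $G$ satisfies the SECs (1c) if and only if it satisfies (2) for some tuple $t$.*

*Proof.* ($\Rightarrow$) Orient each cycle of $x$, so that every vertex has one incoming and one outgoing edge. The vertices of $S_i$ have $|S_i|$ distinct outgoing edges, and by (1c) these do not all lie in $E(S_i)$. Let $t_i\in S_i$ be a vertex whose outgoing edge is not in $E(S_i)$. Then, for every $v\in T$, the outgoing edge of $v$ is not in $A_v$, so $x(A_v)\le1$.

($\Leftarrow$) Among the selected edges in $E(S_i)$, at most one touches $t_i$, and at most two touch any other vertex of $S_i$. Hence $2x(E(S_i))\le 2|S_i|-1$, which gives (1c) by integrality. □

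For example, take the tour 1-2-3-4-5-6-1 in $K_6$, with $S_1=\{1,2,3\}$ and $S_2=\{5,6,1\}$. Vertex 1 has an edge leaving each set, but these edges differ, and the tour violates (2) for $t=(1,1)$. Orienting the tour as written gives the valid tuple $t=(3,1)$.

### 3.2. Gadget

We obtain a graph $G_t$ from $G$ by placing the paw of Vercesi and Buchanan at every $v\in T$. Add a triangle on new vertices $v_L,v_M,v_R$ and the edge $\{v_R,v\}$, all at zero cost. Then, for every edge of $A_v$, move its end at $v$ to $v_L$.

```
                 v_M
                /   \
   A_v ==== v_L ----- v_R ----- v ==== δ(v) \ A_v
                 y_v       z_v
```

Moved edges keep their names and costs, and an edge in both $A_u$ and $A_v$ has both ends moved. The graph $G_t$ is simple, with $n+3|T|$ vertices and $m+4|T|$ edges.

**LEMMA 2.** *A vector $x\in\{0,1\}^E$ extends to a 2-factor of $G_t$ if and only if it is a 2-factor of $G$ that satisfies (2).*

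*Proof.* A vertex of $V\setminus T$ has the same degree equation in both graphs. For $v\in T$, the equation at $v_M$ says that both of its edges are selected. Let $y_v$ and $z_v$ be the variables of $\{v_L,v_R\}$ and $\{v_R,v\}$. They occur only in the equations at $v_L$, $v_R$, and $v$, which now read

$$x(A_v)+y_v=1,\qquad y_v+z_v=1,\qquad z_v+x(\delta(v)\setminus A_v)=2.$$

The first two are equivalent to $y_v=1-x(A_v)$ and $z_v=x(A_v)$. These values are binary exactly when $x(A_v)\le1$, and they turn the third equation into $x(\delta(v))=2$. □

### 3.3. Algorithm

The algorithm is a single loop.

`enum`$(G,\mathcal S)$:

- for each $t\in S_1\times\cdots\times S_k$, find a minimum-weight 2-factor of $G_t$, if one exists
- return the restriction to $E$ of the cheapest one found, or report infeasibility if none was found

**THEOREM 1.** *For every simple edge-weighted graph $G$ and all nonempty sets $S_1,\dots,S_k\subseteq V$, the algorithm* `enum` *solves model (1). It uses $|S_1||S_2|\cdots|S_k|$ minimum-weight 2-factor computations, on simple graphs with at most $n+3k$ vertices and $m+4k$ edges.*

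*Proof.* By Lemmas 1 and 2, the feasible solutions of (1) are exactly the restrictions to $E$ of the 2-factors of the graphs $G_t$. Restriction preserves cost because the new edges cost zero. There is one computation per tuple, and the size bounds follow from $|T|\le k$. □

There are at most $n^k$ tuples, and for constant $k$ each $G_t$ can be built in linear time. Gabow's bound then gives the following.

**COROLLARY 1.** *For constant $k$, model (1) can be solved in time $O(n^{k+1}(m+n\log n))$.*

## 4. Conclusion

We asked whether $k$ SECs can be imposed in one step without weakening the bounds of Vercesi and Buchanan. They can, because a vertex of an oriented 2-factor has only one outgoing edge, so all SECs assigned to that vertex merge into one inequality. For sets of unbounded size, the exponent of the running time still grows with $k$. Our argument does not settle their question of whether model (1) is fixed-parameter tractable in $k$ alone.

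## Appendix

### A. Why Recursion Needs Extra Care

A recursion that handles one set at a time must decide whether gadget vertices belong to the remaining sets. Read literally, the algorithm `ralg` of Vercesi and Buchanan passes these sets on unchanged, and this can fail when they overlap.

Take $K_6$ with cost zero on the triangles $\{1,2,4\}$ and $\{3,5,6\}$ and cost one elsewhere. Let $S_1=\{1,2,3\}$ and $S_2=\{1,2,4\}$. The only zero-cost 2-factor violates the SEC for $S_2$, so $\mathrm{DFJ}(G,\mathcal S)>0$. The first branch for $S_1$ places a paw at vertex 1. The resulting graph has a zero-cost 2-factor with the cycles

$$1\text{-}4\text{-}2\text{-}1_L\text{-}1_M\text{-}1_R\text{-}1\qquad\text{and}\qquad 3\text{-}5\text{-}6\text{-}3.$$

The first cycle now leaves $S_2$ through the gadget, so the recursion returns zero.

Adding the gadget vertices to $S_2$ removes this false solution. However, it enlarges $S_2$, so the count $|S_1||S_2|$ then requires a further argument. Theorem 1 obtains the stated bounds for all families, since `enum` never applies an SEC to a modified graph.

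### B. Sets of Size Three

Vercesi and Buchanan remark that $2^k$ subproblems suffice when every set has three vertices. This refinement can also be obtained in one step.

**PROPOSITION 1.** *If $|S_i|=3$ for all $i$, then model (1) can be solved with at most $2^k$ minimum-weight 2-factor computations, on graphs with at most $n+3k$ vertices and $m+4k$ edges.*

*Proof.* After removing redundant SECs, we may assume that the sets $S_i=\{a_i,b_i,w_i\}$ are distinct triangles of $G$. Enumerate the at most $2^k$ assignments of values to the edges $\{a_i,b_i\}$. Fix one assignment, and let $R$ be the edges given the value one. The SEC for $S_i$ holds automatically if $\{a_i,b_i\}\notin R$. Otherwise it reads $x(B_i)\le1$, where $B_i$ consists of $\{w_i,a_i\}$ and $\{w_i,b_i\}$.

Suppose two such sets $B_i,B_j$ with $w_i=w_j=w$ share an edge $\{w,a\}$. Then $a$ lies on two edges of $R$ that avoid $w$. Its degree equation excludes $\{w,a\}$, so both inequalities are redundant and can be dropped. Afterwards, the sets $B_i$ with a common $w_i$ are pairwise disjoint.

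Attach one paw at $w_i$ for each remaining $B_i$. As in Lemma 2, its equations are solvable exactly when $x(B_i)\le1$, and its pendant edge then has value $x(B_i)$. By disjointness, the equation at each original vertex $w$ again becomes $x(\delta(w))=2$.

Finally, delete the edges given the value zero, and lower the cost of each edge of $R$ by $1+\sum_{e\in E}|c_e|$. A minimum-weight 2-factor then contains $R$ whenever some 2-factor does. Over all assignments, keep the computed 2-factors that contain their set $R$, and return the restriction to $E$ of one that is cheapest under $c$. If none is kept, model (1) is infeasible. □
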